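# Differentially Private Symmetric Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider privately minimizing a symmetric submodular function on $n$ elements over the nonempty sets of a matroid, or of any family closed under taking subsets. This includes global minimum cut in hypergraphs. The error bound of the Exponential Mechanism for this problem is at least linear in the rank $r$ of the constraint. For private submodular maximization, such an error is unavoidable.

We show that minimization is exponentially cheaper. We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm with no multiplicative loss and additive error
$$O\left(\frac{\log(n/\delta)}{\varepsilon}\left(1+\frac{\log r}{\log\log n}\right)\right).$$
For $\delta\le\varepsilon^2/n$, we also determine the optimal error of each individual constraint up to a constant factor. For hypergraph minimum cut it is $\Theta(\log^2 n/(\varepsilon\log\log n))$ when $\delta$ is polynomially small, and $\Theta(n/\varepsilon)$ when $\delta=0$.

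## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* when $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all sets $A,B$. It is *symmetric* when $f(S)=f(\mathcal N\setminus S)$ for all $S$. Such a function measures how strongly a set is tied to its complement. Examples are the cut function of a graph or hypergraph, and the mutual information between a group of attributes and the remaining ones. Minimizing it finds the most separable part of a system, a basic step in clustering and network analysis.

These functions are often built from personal data. A hyperedge may list the products bought by one customer or the diagnoses of one patient. Differential privacy [DMNS06] requires that the chosen set reveal little about any one of these agents.

Gupta et al. [GLMRT10] began the systematic study of private combinatorial optimization. They treated minimum cut in graphs, and the maximization of monotone *decomposable* submodular functions, which are sums of bounded functions held by individual agents. Chaturvedi, Nguyễn and Zakynthinou [CNZ20] extended the second result to non-monotone agents and to matroids of rank $r$. Their privacy parameter per greedy step does not depend on $r$. Their additive error still grows linearly with $r$, and for maximization this is necessary [GLMRT10, CNN23].

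We study the minimization counterpart of their problem, and ask whether the error must again be linear in $r$. Some restriction on $f$ is needed. General submodular minimization under a cardinality constraint is hard to approximate even without privacy [SF08], and private minimum $s$-$t$ cut already requires error $\Omega(n)$ [DMN23]. Symmetry removes the first obstacle [GS10]. We show that it also removes the second.

### 1.1 Our contributions

Each dataset $D$ defines a symmetric submodular function $f_D$ of *sensitivity* 1, meaning that replacing one agent changes each value by at most 1. A public family $\mathcal I$ of feasible sets is *hereditary*, that is, closed under taking subsets. Its largest member has size $r$. We write $\mathrm{opt}_D$ for the least value of a nonempty feasible set.

**Theorem 1.1 (Informal).** *There is a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that always returns a nonempty $S\in\mathcal I$ with*
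$$f_D(S)\le \mathrm{opt}_D+O\left(\frac{\log(n/\delta)}{\varepsilon}\left(1+\frac{\log r}{\log\log n}\right)\right).$$

The theorem does not assume decomposability. To our knowledge, the best earlier bound was the $O(\log|\mathcal I|/\varepsilon)$ of the Exponential Mechanism [MT07]. Since $|\mathcal I|\ge 2^r$, that bound is at least linear in $r$. We know of no earlier sublinear bound even for unconstrained hypergraph cuts.

The new rate, including its denominator, is the right one.

**Theorem 1.2 (Informal).** *Fix any hereditary constraint $\mathcal I$. Let $\delta\le\varepsilon^2/n$ and $L=\log(1/\delta)$. The optimal worst-case expected additive error is*
$$\Theta\left(\frac{L}{\varepsilon}\left(1+\frac{\log r}{\log L}\right)\right)\ \text{ if }\delta>\frac1{|\mathcal I|},\qquad\qquad \Theta\left(\frac{\log|\mathcal I|}{\varepsilon}\right)\ \text{ if }\delta\le\frac1{|\mathcal I|}.$$
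*The lower bounds hold for hypergraph cut functions, even if any multiplicative loss and unlimited running time are allowed.*

In graphs, minimum cut has error $\Theta(\log n/\varepsilon)$ already under pure privacy [GLMRT10]. Theorem 1.2 shows that hypergraphs are strictly harder. It also shows that they separate pure from approximate privacy exponentially.

For decomposable functions whose agents are small, the rank disappears from the error.

**Theorem 1.3 (Informal).** *Suppose that $f_D$ is a sum of symmetric submodular functions with values in $[0,1]$, each depending on $O(1)$ elements. Then error $O(\log(n/\delta)/\varepsilon)$ is achievable in polynomial time under every hereditary constraint.*

Table 1 compares these results with earlier ones.

| Objective | Constraint | Earlier bound | This work |
|---|---|---|---|
| Graph cut | none | $O(\log n)$ [GLMRT10] | $O(\log n)$ |
| Decomposable, $O(1)$ elements per agent | hereditary, rank $r$ | $O(r\log n)$ [MT07] | $O(\log n)$ |
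| Hypergraph cut, or sensitivity 1 | none | $O(n)$ [MT07] | $\Theta\left(\frac{\log^2 n}{\log\log n}\right)$ |
| Hypergraph cut, or sensitivity 1 | cardinality $r$ | $O(r\log n)$ [MT07] | $\Theta\left(\log n+\frac{\log n\log r}{\log\log n}\right)$ |

*Table 1: Additive error for symmetric submodular minimization, with constant $\varepsilon$ and $\delta=n^{-2}$.*

The bounds of Theorem 1.2 are attained in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. The algorithm of Theorem 1.1 takes time polynomial in $\log(1/\delta)$ instead, and it attains the first bound whenever $L\le(\log n)^{O(1)}$. We do not determine the optimal error for $\delta>\varepsilon^2/n$.

### 1.2 Related work

**Symmetric submodular minimization.** Queyranne [Que98] solved the unconstrained problem with $O(n^3)$ oracle calls. Nagamochi and Ibaraki [NI98] showed how to find all minimal minimizers, and Goemans and Soto [GS10] handled hereditary constraints. The last two works use the disjointness of minimal minimizers, a standard uncrossing argument that we also use. Describing a cut by a few terminals is likewise a familiar idea; see, for example, [CC20].

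**Private cut problems.** The closest earlier result is the minimum cut algorithm of [GLMRT10]. It adds edges to raise the minimum cut. It then applies the Exponential Mechanism to the near-minimum cuts, which are polynomially many by Karger's theorem [Kar93]. Later work covers minimum $s$-$t$ cut [DMN23], minimum $k$-cut [CDFZ24], Gomory–Hu trees [ACD+25], and the release of all cuts [EKK+26, LM26]. All of these concern graphs. A hypergraph can have exponentially many minimum cuts (see [KK15]), so the counting argument of [GLMRT10] does not carry over.

**Private submodular maximization.** Besides the decomposable case [GLMRT10, CNZ20], there are algorithms for functions of bounded sensitivity [MBKK17], for streams [CNN23], and for knapsack constraints [ZM26]. They build a solution one element at a time and incur an error for each element.

### 1.3 Techniques

To avoid paying for each element, we select the whole solution at once from a polynomial-size list. The list depends on the data, so membership in it must be stable when an agent changes. Selecting from a short stable list is the idea behind the choosing mechanism [BNS13] and the large margin mechanism [CHS14]. Our task is to construct the list.

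Fix an element $v$ and two thresholds $a,b$. Consider the sets of value at most $b$ that contain $v$, and in which every nonempty subset of value at most $a$ also contains $v$. Replacing an agent affects this family no more than shifting each threshold by one. We prove two facts about it.

1. **Localization.** For some $v,a,b$ with $b$ close to the optimum, the family contains a feasible set and remains small after both thresholds are relaxed by a margin $\Delta$. To find them, we repeatedly pass from an optimal set to a subset that is $d$ times smaller and costs $O(\Delta)$ more. When this is no longer possible, the current set has only $n2^d$ subsets of comparable value. Two uncrossing steps then confine the entire relaxed family to this set.
2. **Enumeration.** The family can be listed in polynomial time per member, although it is defined by exponentially many conditions.

Privacy requires $\Delta\approx(d+\log(n/\delta))/\varepsilon$, and the descent has at most $\log_d r$ steps. Balancing the two gives our bound.

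The lower bound mirrors this descent. We place hyperedges on a random hierarchy of clusters in which each cluster has about $\log(1/\delta)$ children. Redistributing the children of two siblings affects only those two clusters, so a private algorithm cannot separate any pair of siblings cleanly. Its output must therefore cut hyperedges on every level.

## 2 Preliminaries

The ground set $\mathcal N$ has $n\ge2$ elements. Logarithms are natural unless a base is shown. A *chain* is a family of sets totally ordered by inclusion. A set $S$ *splits* a set $e$ if $\emptyset\ne S\cap e\ne e$.

### 2.1 Submodular functions

We access $f$ through a value oracle. As usual, we assume exact arithmetic and exact sampling from explicit finite distributions.

**Lemma 2.1 (Posimodularity).** *If $f$ is symmetric and submodular, then for all $A,B\subseteq\mathcal N$,*
$$f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).\tag{1}$$

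*Proof.* Apply submodularity to $A$ and $\mathcal N\setminus B$. Their intersection is $A\setminus B$, and their union is the complement of $B\setminus A$. ∎

**Lemma 2.2 ([Sch00]).** *Given a submodular $f$ and sets $A\subseteq B$, a minimizer of $f$ over $\{S:A\subseteq S\subseteq B\}$ can be found in strongly polynomial time.*

### 2.2 Hereditary constraints

The hereditary family $\mathcal I$ is given by a membership oracle. Its rank $r=\max_{S\in\mathcal I}|S|\ge1$ is known; any upper bound may be used in its place in our algorithm. Both $\emptyset$ and $\mathcal N$ minimize every symmetric submodular function. We therefore require a nonempty output and assume $\mathcal N\notin\mathcal I$. The unconstrained problem is the case $\mathcal I=2^{\mathcal N}\setminus\{\mathcal N\}$.

**Lemma 2.3 ([GS10, Theorem 1]).** *A minimizer of a symmetric submodular function over the nonempty members of a hereditary family can be found in polynomial time, with $O(n^3)$ value queries.*

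### 2.3 Differential Privacy

A dataset is a multiset of agents. We write $D\sim D'$ if one arises from the other by replacing one agent. Throughout, every $f_D$ is symmetric and submodular, and $|f_D(S)-f_{D'}(S)|\le1$ for all $S$ and all $D\sim D'$. For sensitivity $\lambda$, all errors are multiplied by $\lambda$. We take $\varepsilon\in(0,1]$.

**Definition 2.4 ([DMNS06]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all $D\sim D'$ and all events $E$.

If $D$ and $D'$ differ by at most $t$ replacements, iterating the definition and summing a geometric series gives
$$\Pr[\mathcal A(D)\in E]\le e^{t\varepsilon}\big(\Pr[\mathcal A(D')\in E]+\delta/\varepsilon\big).\tag{2}$$

**Lemma 2.5 (Exponential Mechanism, [MT07]).** *Drawing a nonempty $S\in\mathcal I$ with probability proportional to $e^{-\varepsilon f_D(S)/2}$ is $(\varepsilon,0)$-differentially private. Its expected additive error is $O(\log|\mathcal I|/\varepsilon)$.*

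## 3 Symmetric Submodular Minimization

We first define the families from which the algorithm selects.

**Definition 3.1.** A set $S$ is *$b$-cheap* if it is nonempty and $f(S)\le b$. A *$b$-core* is an inclusion-minimal $b$-cheap set. For $v\in\mathcal N$ and $a,b\in\mathbb R$, let
$$\mathcal F(v,a,b)=\{X\subseteq\mathcal N:\ v\in X,\ f(X)\le b,\ \text{and no subset of }X\setminus\{v\}\text{ is }a\text{-cheap}\}.$$

Every $b$-cheap set contains a $b$-core. Members of $\mathcal F(v,a,b)$ need not be feasible.

**Definition 3.2.** For $\Delta>0$, a *$\Delta$-key* is a triple $\kappa=(v,a,b)$ with $v\in\mathcal N$, $b\in\Delta\mathbb Z$ and $a\in\{b,b+2\Delta\}$. Its relaxation by $t\ge0$ is
$$\mathcal F^t(\kappa)=\mathcal F(v,a-t,b+t).$$
Let $\mathrm{opt}$ be the least value of $f$ on a nonempty feasible set. We call $f$ *$(M,\ell)$-localizable* if, for every $\Delta>0$, some $\Delta$-key $\kappa=(v,a,b)$ satisfies
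$$\mathcal F^0(\kappa)\cap\mathcal I\ne\emptyset,\qquad |\mathcal F^{\Delta}(\kappa)|\le M,\qquad b\le\mathrm{opt}+\ell\Delta .$$

We write $\mathcal F^t_D$ when $f=f_D$. Algorithm 1 weights each candidate according to how far it is from meeting these three conditions.

> **Algorithm 1: Private Localized Minimization**
>
> **Input:** dataset $D$, parameters $\varepsilon,\delta\in(0,1]$, and public positive integers $M,\ell$.
>
> 1. Set $W=2n(\ell+2)M$, $\ \tau=\lceil\frac2\varepsilon\log\frac{3W}{\delta}\rceil$, and $\Delta=2\tau$.
> 2. For $t=0,\dots,\tau$, compute the set $\mathcal C_t(D)$ of pairs $(\kappa,X)$, where $\kappa=(v,a,b)$ is a $\Delta$-key, such that
>    - (a) $X\in\mathcal F_D^t(\kappa)\cap\mathcal I$;
>    - (b) $|\mathcal F_D^{\Delta-t}(\kappa)|\le M$;
>    - (c) $b\le\mathrm{opt}_D+\ell\Delta+t$.
> 3. Give each pair the weight $w_D(\kappa,X)=e^{-\varepsilon t/2}$, where $t$ is the least index with $(\kappa,X)\in\mathcal C_t(D)$. Pairs with no such index have weight 0.
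> 4. Draw $(\kappa,X)$ with probability proportional to its weight, and return $X$.

**Theorem 3.3.** *Let $d\ge2$ be an integer. Algorithm 1 with $M=n2^d$ and $\ell=\lceil 8+8\log_d r\rceil$ is $(\varepsilon,\delta)$-differentially private. It always returns a nonempty $S\in\mathcal I$ with*
$$f_D(S)\le\mathrm{opt}_D+O\left(\frac{d+\log(n/\delta)}{\varepsilon}\left(1+\frac{\log r}{\log d}\right)\right).$$
*Its running time is $\mathrm{poly}(n,2^d,1/\varepsilon,\log(1/\delta))$.*

Theorem 1.1 is the case $d=\lceil\log n\rceil+1$. Theorem 3.5 below shows that every symmetric submodular function is localizable with these parameters. Theorems 3.7, 3.9 and 3.10 then give the running time, utility and privacy of the algorithm. Together they prove Theorem 3.3.

### 3.1 Localization

**Lemma 3.4.** *Let $f$ be symmetric and submodular, and let $b\in\mathbb R$.*

1. *Distinct $b$-cores are disjoint.*
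2. *For every $v$, the family $\mathcal F(v,b,b)$ has at most $n$ members.*
3. *If a set $H$ contains at most $d$ $b$-cores, then it has at most $n2^d$ $b$-cheap subsets.*

*Proof.* Inequality (1) has the following consequence.

(∗) *If $A$ and $B$ are $b$-cheap and neither contains the other, then $A\setminus B$ or $B\setminus A$ is $b$-cheap.*

For part 1, apply (∗) to distinct cores $A,B$, and suppose that $A\setminus B$ is the cheap difference. Minimality of $A$ gives $A\setminus B=A$.

For part 2, let $A,B\in\mathcal F(v,b,b)$. Then $A\setminus B\subseteq A\setminus\{v\}$ and $B\setminus A\subseteq B\setminus\{v\}$, so neither difference is $b$-cheap. By (∗) the family is a chain. A chain of nonempty sets has at most $n$ members.

For part 3, let $T$ consist of one element from each $b$-core in $H$. Every $b$-cheap subset of $H$ meets $T$. Suppose that $A,B\subseteq H$ are $b$-cheap and $A\cap T=B\cap T$. Both differences miss $T$, so $A$ and $B$ are nested by (∗). The $b$-cheap subsets of $H$ thus form at most $2^d$ chains. ∎

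Part 3 counts sets inside $H$. The set $H$ that we use will depend on the data and cannot be published. The next theorem shows that a key can stand in for it.

**Theorem 3.5.** *For every integer $d\ge2$, every symmetric submodular function is $(n2^d,\lceil 8+8\log_d r\rceil)$-localizable.*

*Proof.* Dividing $f$ by $\Delta$, we may assume $\Delta=1$.

Start with $h=\lceil\mathrm{opt}\rceil$, and let $H$ be an $h$-core inside an optimal feasible set. While $H$ contains more than $d$ $(h+8)$-cores, replace $H$ by a smallest one and increase $h$ by 8. These cores are disjoint, so each step divides $|H|$ by more than $d$. There are therefore at most $\log_d r$ steps.

At the end, $H$ is a feasible $h$-core, $h$ is an integer, and
$$h+7\le\mathrm{opt}+8+8\log_d r .$$
By Lemma 3.4(3), $H$ has at most $n2^d$ subsets that are $(h+8)$-cheap.

All subsets of $H$ are feasible. It thus suffices to find a key $\kappa=(v,a,b)$ with $b\le h+7$ such that $\mathcal F^0(\kappa)$ contains a subset of $H$ and $|\mathcal F^1(\kappa)|\le n2^d$.

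**Case 1: for some $j\in\{h,h+4\}$, some $j$-cheap set $X\subseteq H$ contains exactly one $(j+2)$-core.**

Choose $v$ in that core and let $\kappa=(v,j+2,j)$. Every $(j+2)$-cheap subset of $X$ contains $v$, so $X\in\mathcal F^0(\kappa)$. The family $\mathcal F^1(\kappa)=\mathcal F(v,j+1,j+1)$ has at most $n$ members by Lemma 3.4(2).

**Case 2: for both $j\in\{h,h+4\}$, every $j$-cheap subset of $H$ contains at least two $(j+2)$-cores.**

In particular, $H$ contains disjoint $(h+2)$-cores $P$ and $Q$. Choose an $(h+7)$-core $X\subseteq P$ and any $v\in X$. Let $\kappa=(v,h+7,h+7)$. Minimality of $X$ gives $X\in\mathcal F^0(\kappa)$.

We claim that every $B\in\mathcal F^1(\kappa)=\mathcal F(v,h+6,h+8)$ is a subset of $H$. Since each such $B$ is $(h+8)$-cheap, the claim gives $|\mathcal F^1(\kappa)|\le n2^d$.

Suppose that $B\not\subseteq H$. Then $B\setminus H$ is a nonempty subset of $B\setminus\{v\}$, so $f(B\setminus H)>h+6$. By (1),
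$$f(H\setminus B)\le f(H)+f(B)-f(B\setminus H)<h+(h+8)-(h+6)=h+2 .$$

The set $Q$ is $(h+6)$-cheap and does not contain $v$, so $Q\not\subseteq B$. Hence $Y=(H\setminus B)\setminus P$, which contains $Q\setminus B$, is nonempty. It is a proper subset of the $h$-core $H$, so $f(Y)>h$.

Now apply (1) to $P$ and $H\setminus B$. Their two differences are $P\cap B$ and $Y$, so
$$f(P\cap B)\le f(P)+f(H\setminus B)-f(Y)<(h+2)+(h+2)-h=h+4 .$$

The set $P\cap B$ contains $v$, so it is an $(h+4)$-cheap subset of $H$. By the assumption of this case, it contains two disjoint $(h+6)$-cores. One of them misses $v$ and is therefore an $(h+6)$-cheap subset of $B\setminus\{v\}$. This contradicts $B\in\mathcal F(v,h+6,h+8)$. ∎

### 3.2 Running Time

We list a family by fixing its elements in order, as Vazirani and Yannakakis [VY92] did for cuts. The order must be chosen to respect the cores.

**Lemma 3.6.** *Given $v,a,b$ and $M$, one can either list $\mathcal F(v,a,b)$ or determine that it has more than $M$ members, in time $M\cdot\mathrm{poly}(n)$.*

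*Proof.* We first find all $a$-cores $P_1,\dots,P_k$ contained in $\mathcal N\setminus\{v\}$. Lemma 2.2 lets us test whether a set has an $a$-cheap subset, by forcing in each of its elements in turn. If $\mathcal N\setminus\{v\}$ has one, we delete elements as long as this remains true, and what is left is an $a$-core. We remove that core from $\mathcal N\setminus\{v\}$ and repeat. The cores are disjoint, so all of them are found.

A set $X$ belongs to $\mathcal F(v,a,b)$ exactly when $v\in X$, $f(X)\le b$, and $X$ contains no $P_i$. For such an $X$, the set $P_i\setminus X$ is nonempty. It either equals $P_i$ or has value greater than $a$. In both cases $f(P_i\setminus X)\ge f(P_i)$, and (1) gives $f(X\setminus P_i)\le f(X)$. Thus
$$X\in\mathcal F(v,a,b)\ \Longrightarrow\ X\setminus P_i\in\mathcal F(v,a,b).\tag{3}$$

Order $\mathcal N\setminus\{v\}$ so that each $P_i$ is consecutive. Include $v$, and suppose that we have decided which elements of some prefix to include. We test whether these decisions extend to a member of the family as follows.

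1. If the included elements contain some $P_i$, answer no.
2. Exclude all elements of every $P_i$ that lies entirely after the prefix. By (3), this does not change the answer.
3. At most one $P_i$ has elements both in the prefix and after it. If there is one, try each of its elements that has not been included as an element to exclude.

In each of the at most $n$ resulting cases, every set that respects the decisions contains $v$ and contains no $P_i$. Lemma 2.2 determines whether one of them has value at most $b$.

Run a depth-first search over the decisions, entering only prefixes that extend. It reaches a new member after at most $2n$ tests. We stop if it finds $M+1$ members. ∎

**Theorem 3.7.** *We have $|\mathcal C_\tau(D)|\le W$, and Algorithm 1 runs in time $\mathrm{poly}(n,M,\ell,1/\varepsilon,\log(1/\delta))$.*

*Proof.* For a pair in any $\mathcal C_t(D)$, conditions (a) and (c) imply
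$$\mathrm{opt}_D-\tau\le b\le\mathrm{opt}_D+\ell\Delta+\tau .$$
This interval has length $(\ell+1)\Delta$, so at most $2n(\ell+2)$ keys occur. For $t=\tau$ we have $\Delta-t=t$, so (a) and (b) allow at most $M$ sets per key. This proves the size bound.

The algorithm computes $\mathrm{opt}_D$ by Lemma 2.3. It then applies Lemma 3.6 to $\mathcal F^s_D(\kappa)$ for each of these keys and each $s=0,\dots,\Delta$, which decides (b). Whenever (b) holds, the subfamily $\mathcal F_D^t(\kappa)\subseteq\mathcal F_D^{\Delta-t}(\kappa)$ has been listed in full. Its members can then be tested for feasibility. ∎

### 3.3 Utility Analysis

For the rest of this section, assume that $f_D$ is $(M,\ell)$-localizable for every dataset $D$. By Definition 3.2, $\mathcal C_0(D)$ is then nonempty, so the draw in Algorithm 1 is well defined.

**Lemma 3.8.** *If $D'=D$ or $D'\sim D$, then $\mathcal C_t(D)\subseteq\mathcal C_{t+1}(D')$ for all $0\le t<\tau$.*

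*Proof.* If $f_D(X)\le b+s$, then $f_{D'}(X)\le b+s+1$. If $f_D(Y)>a-s$, then $f_{D'}(Y)>a-s-1$. Hence $\mathcal F^s_D(\kappa)\subseteq\mathcal F^{s+1}_{D'}(\kappa)$ for all $s$, and the same holds with $D$ and $D'$ exchanged.

Condition (a) is preserved by this inclusion. Condition (b) is preserved because $\mathcal F_{D'}^{\Delta-t-1}(\kappa)\subseteq\mathcal F_D^{\Delta-t}(\kappa)$. Condition (c) is preserved because $\mathrm{opt}_D\le\mathrm{opt}_{D'}+1$. ∎

**Theorem 3.9.** *Algorithm 1 always returns a nonempty $X\in\mathcal I$ with*
$$f_D(X)\le\mathrm{opt}_D+(\ell+1)\Delta=\mathrm{opt}_D+O\left(\frac\ell\varepsilon\log\frac{n\ell M}{\delta}\right).$$

*Proof.* By Lemma 3.8, the drawn pair lies in $\mathcal C_\tau(D)$. Condition (a) shows that $X$ is feasible, contains $v$, and has $f_D(X)\le b+\tau$. Condition (c) gives $b+\tau\le\mathrm{opt}_D+\ell\Delta+2\tau$. ∎

### 3.4 Privacy Analysis

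A pair can disappear when an agent changes only if it has the smallest positive weight. There are too few such pairs to matter.

**Theorem 3.10.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

*Proof.* We show that releasing the whole pair $(\kappa,X)$ is private. The set of all possible pairs does not depend on the data, since $\Delta$ is public.

Let $D\sim D'$. By Lemma 3.8, every pair in $\mathcal C_{\tau-1}(D)$ satisfies $w_D\le e^{\varepsilon/2}w_{D'}$. By Theorem 3.7, all other pairs together have $w_D$-weight at most $We^{-\varepsilon\tau/2}\le\delta/3$. So for every set $E$ of pairs,
$$w_D(E)\le e^{\varepsilon/2}w_{D'}(E)+\delta/3.\tag{4}$$

Let $Z_D$ and $Z_{D'}$ be the total weights, and let $p=w_{D'}(E)/Z_{D'}$. Applying (4) to the set of all pairs, with the datasets exchanged, gives $Z_{D'}\le e^{\varepsilon/2}Z_D+\delta/3$. Therefore
$$w_D(E)\le e^{\varepsilon/2}pZ_{D'}+\frac\delta3\le e^{\varepsilon}pZ_D+(e^{\varepsilon/2}+1)\frac\delta3\le e^\varepsilon pZ_D+\delta .$$
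Since $\mathcal C_0(D)\neq\emptyset$, we have $Z_D\ge1$. Dividing by $Z_D$ gives $w_D(E)/Z_D\le e^\varepsilon p+\delta$. ∎

This section used symmetry only through (1) and Lemma 2.3. That lemma holds for all submodular functions satisfying (1) [GS10, Section 4]. So Theorem 3.3 also covers, for example, the sum of a symmetric and a monotone submodular function.

## 4 Decomposable Symmetric Submodular Minimization

Now let $f_D=\sum_{I\in D}f_I$, where each $f_I:2^{\mathcal N}\to[0,1]$ is symmetric and submodular. Subtracting constants, we may assume $f_I(\emptyset)=0$. We say that the agents have *arity* $\rho$ if each $f_I(S)$ depends only on $S\cap e_I$, for a private set $e_I$ of at most $\rho$ elements. Graph cuts have arity 2.

**Theorem 4.1.** *For agents of arity $\rho\ge2$, Algorithm 1 with $M=(2n)^{\rho^2}$ and $\ell=4$ is $(\varepsilon,\delta)$-differentially private. Its additive error is always $O\big((\rho^2\log n+\log(1/\delta))/\varepsilon\big)$, and it runs in polynomial time for constant $\rho$.*

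By Theorems 3.7, 3.9 and 3.10, it suffices to prove the following lemma. Its proof combines the graph approximation of Devanur et al. [DDS+13] with an adaptation of Karger's contraction argument [Kar93].

**Lemma 4.2.** *If the agents have arity $\rho$, then $f=f_D$ is $((2n)^{\rho^2},4)$-localizable.*

*Proof.* **Approximation by a graph.** For distinct $u,u'\in e_I$, let $S_{uu'}$ minimize $f_I$ among the subsets of $e_I$ that contain $u$ but not $u'$. Add an edge $\{u,u'\}$ of weight $f_I(S_{uu'})$. By symmetry, this weight does not depend on the order of the pair. Let $c$ be the cut function of the graph formed by all agents' edges. We claim that
$$f\le c\le\frac{\rho^2}{4}f.\tag{5}$$

For the second inequality, a set $S$ cuts at most $\rho^2/4$ of agent $I$'s edges, and each of them has weight at most $f_I(S)$.

For the first, note that $f_I(S)=0$ unless $S$ splits $e_I$. If it does, then
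$$S\cap e_I=\bigcup_{u\in S\cap e_I}\ \bigcap_{u'\in e_I\setminus S}S_{uu'}.$$
A nonnegative submodular function is subadditive under both union and intersection. So $f_I(S)$ is at most the weight of agent $I$'s edges cut by $S$.

**The key.** Let $b=\Delta(\lceil\mathrm{opt}/\Delta\rceil+3)$, so that $3\Delta\le b\le\mathrm{opt}+4\Delta$. Choose a $b$-core inside an optimal feasible set, choose $v$ in it, and let $\kappa=(v,b,b)$. This core belongs to $\mathcal F^0(\kappa)\cap\mathcal I$.

Put $\theta=b-\Delta>0$. Then $b+\Delta\le2\theta$, so by (5) every $X\in\mathcal F^\Delta(\kappa)$ has $c(X)\le\rho^2\theta/2$.

**Counting.** Consider a random process that maintains a partition of $\mathcal N$ into an *inner* block, an *outer* block, and *free* blocks. Initially the inner block is $\{v\}$, the outer block is empty, and all other elements are free singletons. Repeat the following steps.

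1. Merge every free block $Y$ with $c(Y)\le\theta$ into the outer block. Let $k$ free blocks remain.
2. If $k\le\rho^2$, add each free block to the inner block independently with probability $1/2$. Output the inner block and stop.
3. Otherwise, choose an edge leaving a free block, with probability proportional to its weight, and merge the two blocks it joins. The merged block is inner or outer if one of the two was, and free otherwise.

Fix $X\in\mathcal F^\Delta(\kappa)$. Call the partition *consistent* if $X$ contains the inner block, misses the outer block, and splits no free block. The initial partition is consistent.

Step 1 preserves consistency. A block moved there is $\theta$-cheap by (5) and misses $v$, so it cannot lie inside $X$.

In step 3, the eligible edges have total weight more than $k\theta/2$. The chosen edge is thus cut by $X$ with probability at most $\rho^2/k$, and otherwise consistency is preserved.

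Since $k$ decreases in every round, the process outputs $X$ with probability at least
$$2^{-\rho^2}\prod_{k=\rho^2+1}^{n}\left(1-\frac{\rho^2}{k}\right)\ge(2n)^{-\rho^2}.$$
Here the product equals $1/\binom n{\rho^2}$ if $n\ge\rho^2$, and is empty otherwise. The process does not depend on $X$, so $|\mathcal F^\Delta(\kappa)|\le(2n)^{\rho^2}$. ∎

## 5 Lower Bounds

In this section each agent holds a hyperedge $e\subseteq\mathcal N$, and $f_D(S)$ counts the hyperedges that $S$ splits. This function is decomposable, symmetric and submodular, and has sensitivity 1. Let $L=\log(1/\delta)$, with $L=\infty$ if $\delta=0$.

**Theorem 5.1.** *Let $\mathcal I$ be any hereditary constraint of rank $r$. Suppose that $\delta\le\varepsilon^2/n$ and that $\mu=\min\{L,\log|\mathcal I|\}$ is at least 40. Let $\mathcal A$ be an $(\varepsilon,\delta)$-differentially private algorithm that outputs a nonempty member of $\mathcal I$. Then there is a hypergraph $D$ with $\mathrm{opt}_D=0$ such that, with probability at least $1/2$,*
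$$f_D(\mathcal A(D))=\begin{cases}\Omega\left(\dfrac L\varepsilon\left(1+\dfrac{\log r}{\log L}\right)\right)&\text{if }\delta>1/|\mathcal I|,\\[3mm] \Omega\left(\dfrac{\log|\mathcal I|}{\varepsilon}\right)&\text{if }\delta\le1/|\mathcal I|.\end{cases}$$

These bounds are tight. Since $L\ge\log n$, Theorem 3.3 with $d=\lceil L\rceil$ matches the first. Lemma 2.5 matches the second, and in that case $\mathcal I$ can be listed in time $\mathrm{poly}(n)/\delta$. This proves Theorem 1.2.

We keep the assumptions of Theorem 5.1 throughout the section. The basic tool is a packing argument in the style of [HT10].

**Lemma 5.2.** *Suppose that the datasets $D_1,\dots,D_k$ differ pairwise by at most $t$ replacements. Let $E_1,\dots,E_k$ be events such that each output lies in at most two of them. Then*
$$\frac1k\sum_{i=1}^k\Pr[\mathcal A(D_i)\in E_i]\le e^{t\varepsilon}\left(\frac2k+e^{-L/2}\right).$$

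*Proof.* Compare each $D_i$ with $D_1$ using (2). Then use $\sum_i\Pr[\mathcal A(D_1)\in E_i]\le2$ and $\delta/\varepsilon\le\sqrt\delta=e^{-L/2}$. ∎

### 5.1 One Hidden Cut

**Lemma 5.3.** *There is a hypergraph $D$ with $\mathrm{opt}_D=0$ such that $f_D(\mathcal A(D))\ge\lfloor\mu/(8\varepsilon)\rfloor$ with probability at least $1/2$.*

*Proof.* Let $q=\lfloor\mu/(8\varepsilon)\rfloor$. For each nonempty $A\in\mathcal I$, let $D_A$ consist of $q$ copies of $A$ and $q$ copies of $\mathcal N\setminus A$. The set $A$ has value 0. Every output outside $E_A=\{A,\mathcal N\setminus A\}$ has value at least $q$.

Apply Lemma 5.2 with $t=2q$ and $k=|\mathcal I|-1\ge e^\mu/2$. The average of $\Pr[\mathcal A(D_A)\in E_A]$ is at most
$$e^{\mu/4}\left(4e^{-\mu}+e^{-\mu/2}\right)\le5e^{-\mu/4}<\frac12 .$$
Some $D_A$ therefore has the required property. ∎

### 5.2 A Hidden Hierarchy

**Lemma 5.4.** *Let $\delta>0$, $K=\lceil L\rceil$ and $q=\lfloor L/(8\varepsilon)\rfloor$. Let $h\ge1$ be an integer with $2K^h\le r^{1/10}$. Then there is a hypergraph $D$ with $\mathrm{opt}_D=0$ such that $f_D(\mathcal A(D))\ge hq$ with probability at least $1/2$.*

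*Proof.* **The instance.** Fix $U\in\mathcal I$ with $|U|=2K^h$, and fix $u_0\in U$. Take a tree whose root has two children, each of which is the root of a complete $K$-ary tree of height $h$. Leaves have height 0. Label the leaves by a uniformly random bijection with $U$, and let $U_\alpha$ be the set of labels below a node $\alpha$.

The dataset consists of:

- $q$ copies of $U_\alpha$ for every node $\alpha$ of height $1,\dots,h$;
- $hq$ copies of $G=(\mathcal N\setminus U)\cup\{u_0\}$.

One child $\alpha$ of the root has $u_0\notin U_\alpha$. This set $U_\alpha$ is feasible and splits no hyperedge, so $\mathrm{opt}_D=0$.

**A good output separates two siblings.** Say that $X$ *separates* an ordered pair of siblings $(\alpha,\beta)$ if $U_\alpha\subseteq X$ and $U_\beta\cap X=\emptyset$. We claim that every output $X$ with $f_D(X)<hq$ separates two siblings of height at least 1.

Such an $X$ does not split $G$. The sets $G$ and $U$ intersect and cover $\mathcal N$, and $X\notin\{\emptyset,\mathcal N\}$. So $X$ splits $U$.

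If $X$ split the label set of a node of height 1, it would also split those of all its ancestors, and would have value at least $hq$. Hence a lowest node whose label set is split by $X$ has height at least 2. None of its children has a split label set, so one child lies inside $X$ and another lies outside. This proves the claim.

**Siblings are rarely separated.** Fix siblings $(\alpha,\beta)$ of height at least 1. Together they have $2K$ children. Condition on all labels outside the subtrees of $\alpha$ and $\beta$. Condition also on the unordered collection of the $2K$ labeled subtrees rooted at their children.

The $K$ subtrees that lie below $\alpha$ are then uniform among $\binom{2K}K\ge2^K\ge e^{L/2}$ choices, and each choice determines the dataset. Changing the choice alters only the copies of $U_\alpha$ and $U_\beta$. Indeed, the label sets of lower nodes are merely permuted, and the union $U_\alpha\cup U_\beta$ is fixed. These datasets therefore differ pairwise by at most $2q$ replacements.

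A given output separates $(\alpha,\beta)$ for at most one choice. By Lemma 5.2, over the random labeling and the algorithm's randomness,
$$\Pr[\mathcal A(D)\text{ separates }(\alpha,\beta)]\le e^{L/4}\cdot3e^{-L/2}=3e^{-L/4}.$$

**Conclusion.** At most $2K^h\le r^{1/10}\le e^{L/10}$ nodes have height between 1 and $h$, where we used $r\le n\le e^L$. A union bound over ordered pairs of these nodes gives
$$\Pr[f_D(\mathcal A(D))<hq]\le e^{L/5}\cdot 3e^{-L/4}=3e^{-L/20}<\frac12 .$$
The same bound holds for some fixed labeling. ∎

*Proof of Theorem 5.1.* If $\delta\le1/|\mathcal I|$, then $\mu=\log|\mathcal I|$, and Lemma 5.3 gives the result.

Otherwise $\mu=L$. Let $K=\lceil L\rceil$. If $\log_K r<40$, the claimed bound is $\Omega(L/\varepsilon)$, which again follows from Lemma 5.3. If $\log_K r\ge40$, apply Lemma 5.4 with
$$h=\left\lfloor\log_K\frac{r^{1/10}}2\right\rfloor\ge\frac{\log_K r}{10}-2\ge\frac{\log_K r}{20}.$$
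This gives $hq=\Omega\big(\frac L\varepsilon\big(1+\frac{\log r}{\log L}\big)\big)$. ∎
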